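# Optimal Monotone Bisubmodular Maximization under Label-Dependent Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singh, Guillory and Bilmes obtained a constant factor for maximizing a monotone directed bisubmodular function, provided that it has a monotone submodular extension. We obtain $1-1/e-\varepsilon$ with no such hypothesis, even when each of the two sets has its own size bound, costs and budgets. For $k\ge3$ sets the ratio is $k/(2k-1)-\varepsilon$. Both ratios are optimal. For individual size constraints and fixed $k$, they replace the ratio $1/3$ of Ohsaka and Yoshida. The proof constructs a modular upper bound on the objective at every positive fractional point, and so applies to any solvable polytope.

## 1 Introduction

Many selection problems ask which items to use and also what role each should play. Different roles often draw on different resources. For example:

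**Sensors of Two Kinds:** Each site can hold one sensor, and there are $n_1$ sensors of one kind and $n_2$ of another. Where should they go?

**Features for Two Predictors:** Each feature can be routed to one of two predictors. Its cost depends on the destination, and each destination has its own budget. Which features should go where?

In both cases a solution is a pair of disjoint subsets of a ground set $V$. We allow $k\ge2$ subsets, and write a solution as a set $S$ of (element, label) pairs in which each element occurs at most once. The problem is

$$\max_S\ f(S)\quad\text{subject to}\quad \operatorname{supp}(S)\in\mathcal I,\qquad w^i(S):=\sum_{(v,j)\in S}w^i_{v,j}\le\beta_i\quad(i=1,\dots,d).\tag{1}$$

Here $\operatorname{supp}(S)$ is the set of elements used, $\mathcal I$ is a matroid on $V$, and the non-negative weights *may depend on the label*. An important special case is that of *individual size constraints*, where label $j$ may be used at most $n_j$ times.

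Singh, Guillory and Bilmes [18] began the study of such problems for $k=2$. Their guarantee for directed bisubmodular functions (Corollary 4 there) assumes that $f$ is monotone and extends to a monotone simple bisubmodular function on overlapping pairs of sets. Their coordinate-wise method for individual size constraints on a directed bisubmodular function comes with no guarantee. The best published ratio that we know for individual size constraints is $1/3$ [15]. For a matroid, or a fixed number of knapsacks that ignore the labels, it is $1/2$ up to $\varepsilon$ [17, 22].

Put

$$\rho_k=\min\Big\{1-\frac1e,\ \frac{k}{2k-1}\Big\},$$

so that $\rho_2=1-1/e$ and $\rho_k=k/(2k-1)$ for $k\ge3$. For every non-negative monotone $k$-submodular objective, this paper

(i) gives a $(\rho_k-\varepsilon)$-approximation for (1) with fixed $d$, which is optimal already for individual size constraints (Theorem 3);

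(ii) attains the same ratio for the multilinear relaxation over any solvable polytope (Theorem 2);

(iii) approaches that ratio for any number of labels and constraints when the budgets are large (Theorem 4);

(iv) bounds the correlation gap by $1/\rho_k$, which is its exact worst-case value for bisubmodular functions (Corollary 1).

The main idea is that an algorithm has no need for a submodular function that agrees with $f$. A modular function that lies *above* $f$ is enough, provided it is not too large at the current fractional solution. Such a function always exists (Section 3), and its coefficients can be sampled from values of $f$ on disjoint sets (Section 4).

## 2 Preliminaries

Let $n=|V|$, $[k]=\{1,\dots,k\}$ and $\bar V=V\times[k]$. An *assignment* is a set $S\subseteq\bar V$ with at most one pair for each $v\in V$. We write $S(v)$ for the label of $v$, with $S(v)=0$ if $v$ is unused. If $S(v)=0$, let $\Delta_{v,j}(S)=f(S+(v,j))-f(S)$.

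**Definition 1 (Monotone $k$-Submodularity).** *A function $f$ on assignments is monotone $k$-submodular if*
$$\Delta_{v,j}(S)\ge\Delta_{v,j}(T)\ge0$$
*for all assignments $S\subseteq T$, all $v$ with $T(v)=0$, and all $j\in[k]$.*

This is equivalent to the usual definition [3, 20]. For $k=2$ these are the monotone directed bisubmodular functions of [18].

Throughout, $f$ is non-negative and monotone $k$-submodular, and
$$C=1/\rho_k,\qquad M=\max_{v,j}\Delta_{v,j}(\emptyset).$$
Algorithms have a value oracle for $f$ on assignments and an independence oracle for $\mathcal I$. Weights and budgets are rational. Real arithmetic, elementary functions and uniform sampling have unit cost.

**Definition 2 (Multilinear Extension [22]).** *Let $\mathcal D=\{x\in\mathbb R_{\ge0}^{\bar V}:\sum_jx_{v,j}\le1\text{ for all }v\}$. For $x\in\mathcal D$, the random assignment $S_x$ gives each $v$, independently, the label $j$ with probability $x_{v,j}$. Put $F(x)=\mathbb E f(S_x)$.*

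The function $F$ is a polynomial. Its derivative $\partial_{v,j}F(x)$ is the expectation of $\Delta_{v,j}$ at $S_x$ with $v$ removed. If $x\le y$ in $\mathcal D$, thinning $S_y$ gives a coupling with $S_x\subseteq S_y$. Hence, coordinatewise,

$$0\le\nabla F(y)\le\nabla F(x)\le M.\tag{2}$$

Integration along the segment from $x$ to $y$ gives

$$\langle\nabla F(y),y-x\rangle\le F(y)-F(x)\le\langle\nabla F(x),y-x\rangle.\tag{3}$$

In particular $F$ is monotone. It is also concave along rays from the origin, so $F(tx)\ge tF(x)$ for $t\in[0,1]$.

## 3 Modular Upper Bounds

**Theorem 1 (Modular Upper Bound).** *For every $x\in\mathcal D$ with positive coordinates there is an affine function $L(y)=G_*+\langle G,y\rangle$, with $G_*\ge0$ and $G\ge0$, such that*

$$f(O)\le L(\mathbf 1_O)\ \text{ for every assignment }O,\qquad L(x)\le C\,F(x).$$

For a submodular function one would compare $O$ with a fractional point $z$ through their union. Here the union need not lie in $\mathcal D$, because $O$ and $z$ may give an element different labels. We instead withdraw the labels of $O$ gradually, and insert those of $z$ as room becomes available. The speed of insertion depends both on the label inserted and on the label it displaces.

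### 3.1 Schedules

Consider one element, with label probabilities $p_1,\dots,p_k>0$ and $p_0=1-\sum_{j\ge1}p_j\ge0$. Since $k\ge2$, every $p_j$ is less than $1$. The indices $o$ and $j$ always range over $[k]$.

**Definition 3 (Schedule).** *A schedule for $p$ consists of exponents $\alpha_{oj}>0$ with $\alpha_{jj}=1-p_j$, and increasing bijections $m_j:[0,1]\to[0,1]$ with continuous positive derivative on $(0,1]$, such that*

$$\sum_{j\ne o}\frac{p_j}{\alpha_{oj}}\le1\qquad\text{for every }o,\tag{S1}$$

$$\int_\sigma^1D_j(s)\,ds\le C(1-\sigma)\qquad\text{for every }j\text{ and }\sigma\in[0,1],\tag{S2}$$

*where*

$$D_j(s)=\big(m_j(s)s^{p_j}\big)'+m_j(s)\Big(p_0+\sum_{o\ne j}p_o\,s^{-\alpha_{oj}}\Big).$$

Condition (S1) will keep the comparison inside $\mathcal D$. Condition (S2) will bound the amount charged to label $j$. We construct schedules in Section 3.3, after showing that they imply Theorem 1.

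### 3.2 From Schedules to Upper Bounds

Fix a positive $x\in\mathcal D$ and, for each $v$, a schedule $(\alpha^v,m^v)$ for the block $x_v$.

**Lemma 1.** *Let $O$ be an assignment, let $s_{v,j}\in(0,1]$, and put $z_{v,j}=x_{v,j}(1-s_{v,j})$. For $r\ge1$ define*

$$b_{v,j}(r)=\begin{cases}z_{v,j}&\text{if }O(v)=0,\\[2pt] \min\{z_{v,j},\ x_{v,j}(1-r^{-1/\alpha^v_{oj}})\}&\text{if }O(v)=o\in[k].\end{cases}$$

*Then*

$$f(O)\le F(z)+\sum_{(v,o)\in O}s_{v,o}^{\,x_{v,o}}\,\partial_{v,o}F(z)+\int_1^\infty\big(F(z)-F(b(r))\big)\,dr.\tag{4}$$

*Proof.* Let $h(r)$ agree with $b(r)$ outside $O$, and for $(v,o)\in O$ put

$$h_{v,o}(r)=\frac1r\Big(1+\int_1^rb_{v,o}(u)\,du\Big).$$

We first show that $b(r)\le h(r)$ and $h(r)\in\mathcal D$. Blocks with $O(v)=0$ need no argument. Fix $(v,o)\in O$, and write $p=x_v$ and $\alpha=\alpha^v$. Direct integration gives

$$1+\int_1^rp_o\big(1-u^{-1/(1-p_o)}\big)\,du=p_or+(1-p_o)\,r^{-p_o/(1-p_o)}.\tag{5}$$

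So $r(h_{v,o}-b_{v,o})=r^{-p_o/(1-p_o)}$ until $b_{v,o}$ reaches $z_{v,o}$, which happens at $r=s_{v,o}^{-(1-p_o)}$. From then on this quantity is constant:

$$r\big(h_{v,o}(r)-z_{v,o}\big)=s_{v,o}^{\,p_o}.\tag{6}$$

Thus $h\ge b$. Identity (5) also shows that, for all $r\ge1$,

$$h_{v,o}(r)\le p_o+(1-p_o)\,r^{-1/(1-p_o)}.$$

The function $\theta\mapsto1-r^{-\theta}$ is concave, non-decreasing and zero at $0$. The weights $p_j/(1-p_o)$, $j\ne o$, sum to at most $1$. Jensen's inequality and (S1) therefore give

$$\sum_{j\ne o}h_{v,j}(r)\le\sum_{j\ne o}p_j\big(1-r^{-1/\alpha_{oj}}\big)\le(1-p_o)\big(1-r^{-1/(1-p_o)}\big).$$

The last two bounds add up to $1$, so $h(r)\in\mathcal D$.

The curve $h$ is continuous and piecewise smooth. On coordinates in $O$ we have $rh'=b-h$. On the other coordinates $rh'\ge0=b-h$. By (2) and (3),

$$\frac{d}{dr}\big(rF(h(r))\big)\ge F(h)-\langle\nabla F(h),h-b\rangle\ge F(b(r)).$$

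Choose $R$ with $b(R)=z$, so that $b(r)=z$ for all $r\ge R$. Since $h(1)\ge\mathbf 1_O$, integration and (3) give

$$f(O)+\int_1^RF(b(r))\,dr\le R\,F(h(R))\le R\,F(z)+\big\langle\nabla F(z),\,R(h(R)-z)\big\rangle.$$

Substituting (6) and rearranging proves (4). □

*Proof of Theorem 1, given schedules.* We average (4) along a curve from $x$ to the origin. For $t\in[0,1]$ put

$$s_{v,j}(t)=(m^v_j)^{-1}(t),\qquad z_{v,j}(t)=x_{v,j}\big(1-s_{v,j}(t)\big),$$

and for $s\in[0,1]$ put

$$Y_{v,j}(s)=\partial_{v,j}F\big(z(m^v_j(s))\big).$$

The curve $z(t)$ decreases from $x$ to $0$. By (2), each $Y_{v,j}$ is non-decreasing with values in $[0,M]$. The chain rule, with a change of variable in each term, gives

$$F(z(t))=F(0)+\sum_{v,j}x_{v,j}\int_{s_{v,j}(t)}^1Y_{v,j}(s)\,ds.\tag{7}$$

This holds for $t>0$, and by continuity for $t=0$.

Let $t>0$ and $0\le b\le z(t)$. As $\tau$ runs over $[t,1]$, the coordinatewise maximum $b\vee z(\tau)$ moves from $z(t)$ to $b$. It stays below $z(t)$, so it lies in $\mathcal D$. It stays above $z(\tau)$, so the gradient there is at most $\nabla F(z(\tau))$. Its coordinate $(v,j)$ moves only while $z_{v,j}(\tau)>b_{v,j}$. The computation that gave (7) now gives

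$$F(z(t))-F(b)\le\sum_{v,j}x_{v,j}\int_{s_{v,j}(t)}^1Y_{v,j}(s)\,\mathbf 1\big[x_{v,j}(1-s)>b_{v,j}\big]\,ds.$$

Take $b=b(r)$ from Lemma 1, applied with $z=z(t)$. If $O(v)=0$, the indicator vanishes. If $O(v)=o$, it equals $\mathbf 1[r<s^{-\alpha^v_{oj}}]$. So the last term of (4) is at most

$$\sum_{(v,o)\in O}\ \sum_jx_{v,j}\int_{s_{v,j}(t)}^1Y_{v,j}(s)\big(s^{-\alpha^v_{oj}}-1\big)\,ds.\tag{8}$$

Now integrate (4) over $t\in(0,1)$. In (7) and (8), the condition $s\ge s_{v,j}(t)$ means $t\le m^v_j(s)$, so it contributes a factor $m^v_j(s)$. In the middle term of (4), substitute $t=m^v_o(s)$. All integrands are non-negative, so the order of integration is immaterial. We obtain $f(O)\le G_*+\sum_{(v,o)\in O}G_{v,o}$, where

$$G_*=F(0)+\sum_{v,j}x_{v,j}\int_0^1Y_{v,j}\,m^v_j\,ds,\qquad G_{v,o}=\sum_j\int_0^1Y_{v,j}\,K^v_{oj}\,ds,\tag{9}$$

and, with $p=x_v$ and the superscript $v$ dropped,

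$$K_{oj}(s)=p_j\,m_j(s)\big(s^{-\alpha_{oj}}-1\big)+\mathbf 1[j=o]\,s^{p_j}m_j'(s).\tag{10}$$

These coefficients are non-negative and do not depend on $O$.

It remains to bound $L(x)$. Because $\alpha_{jj}=1-p_j$,

$$p_jm_j+\sum_op_oK_{oj}=p_jD_j.$$

The superlevel sets of $Y_{v,j}$ are intervals ending at $1$, so (S2) implies $\int_0^1Y_{v,j}D^v_j\,ds\le C\int_0^1Y_{v,j}\,ds$. Using (7) at $t=0$,

$$L(x)=F(0)+\sum_{v,j}x_{v,j}\int_0^1Y_{v,j}D^v_j\,ds\le F(0)+C\big(F(x)-F(0)\big)\le C\,F(x).$$

As $x$ is positive, this also shows that every coefficient is finite. □

### 3.3 Constructing Schedules

**Lemma 2.** *Let $k=2$, so that $C=e/(e-1)$. A schedule for $p$ is given by*

$$\alpha_{oj}=p_j\quad(o\ne j),\qquad m_j(s)=C\big(1-\exp(-s^{1-p_j})\big).$$

*Proof.* Condition (S1) holds with equality. Write $q=p_j$ and $u=\sigma^{1-q}$. The bracket in the definition of $D_j$ is at most $(1-q)s^{-q}$, which is the derivative of $s^{1-q}$. Hence

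$$\begin{aligned}\int_\sigma^1D_j\,ds&\le1-C\sigma^q(1-e^{-u})+C\int_u^1(1-e^{-t})\,dt\\&=C\big[1-\sigma-(1-\sigma^q)(u-1+e^{-u})\big].\end{aligned}$$

The equality uses $1+C/e=C$ and $\sigma=\sigma^qu$. Since $u-1+e^{-u}\ge0$, condition (S2) follows. □

With three or more labels, the room freed by one label must be shared among several others. An explicit way to do so is given in the appendix.

**Lemma 3.** *Let $k\ge3$, so that $C=2-1/k$. Every $p$ has a schedule with $m_j(s)=s^{1-1/k}$, whose exponents are explicit rational functions of $p$ and satisfy $\alpha_{oj}\le C-1/25$.*

Lemmas 2 and 3 complete the proof of Theorem 1.

**Corollary 1 (Correlation Gap).** *If $O$ is a random assignment with arbitrary correlations and $x=\mathbb E\mathbf 1_O$, then $F(x)\ge\rho_k\,\mathbb Ef(O)$. For $k=2$ the constant is best possible.*

*Proof.* For positive $x$ we have $\mathbb Ef(O)\le L(x)\le CF(x)$. In general, replace $O$ with probability $\delta$ by a uniformly random assignment and let $\delta\to0$. For tightness take $f(A,B)=\min\{|A|,1\}$, with $A$ a uniformly random singleton and $B=\emptyset$. Then $\mathbb Ef(O)=1$ and $F(x)=1-(1-1/n)^n$. □

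## 4 Constrained Maximization

### 4.1 Reduction to Linear Optimization

A polytope is *solvable* if linear functions can be maximized over it in polynomial time. The next theorem does not require the polytope to be down-closed or to treat the labels alike.

**Theorem 2.** *Let $P\subseteq\mathcal D$ be a non-empty solvable polytope and let $\varepsilon\in(0,1/2)$. A randomized algorithm, polynomial in the input size and $1/\varepsilon$, returns $x\in P$ with*

$$\mathbb EF(x)\ge(\rho_k-\varepsilon)\max_{y\in P}F(y)-\varepsilon M.$$

*Proof.* If $M=0$ then $f$ is constant, so assume $M>0$. Let $\delta=\varepsilon/(25n)$. For $x\in P$, let $L_x$ be the function of Theorem 1 at the positive point $\tilde x=(1-\delta)x+(\delta/k)\mathbf 1$, and let $G(x)$ be its gradient. Taking expectations shows that $L_x\ge F$ on $\mathcal D$. The coefficients of $L_x$ are non-negative, so by (2) and (3),

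$$(1-\delta)L_x(x)\le L_x(\tilde x)\le CF(\tilde x)\le C\big(F(x)+\delta nM\big).$$

Since $F(y)\le L_x(x)+\langle G(x),y-x\rangle$, every $y\in P$ satisfies

$$F(x)\ge\rho_k(1-\delta)\big(F(y)-\langle G(x),y-x\rangle\big)-\delta nM.\tag{11}$$

*Sampling $G(x)$.* The kernels (10) at $\tilde x$ satisfy $K_{oj}(s)\le4s^{\delta-1}$, for the following reasons.

- If $k=2$, then $p_j\le1-\delta/2$, $m_j(s)\le Cs^{1-p_j}$ and $\alpha_{oj}\in\{p_j,1-p_j\}$. So the first term of (10) is at most $Cs^{\delta-1}$. The second is at most $C$.
- If $k\ge3$, the two terms are at most $s^{C-1-\alpha_{oj}}$ and $s^{-1/k}$. By Lemma 3 each is at most $s^{\delta-1}$.

For each $(v,j)$, draw $s$ with density $\delta s^{\delta-1}$ on $(0,1]$. Sample an assignment from $z(m^v_j(s))$, remove $v$, and evaluate $\Delta_{v,j}$ there. Multiplying by $K^v_{oj}(s)/(\delta s^{\delta-1})$ gives an unbiased estimate of the $j$th term of $G_{v,o}$ in (9), with values in $[0,4M/\delta]$. Thus $2nk$ queries yield an unbiased estimate $\hat G$ of $G(x)$ with

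$$\|\hat G\|_2\le\Gamma:=4kM\sqrt{nk}/\delta.$$

*Iteration.* We run online gradient ascent [23] for $T$ steps from any $x^1\in P$, with step size $\gamma=\sqrt{5n/T}/\Gamma$. Draw a fresh estimate $\hat G^i$ of $G(x^i)$. Let $x^{i+1}\in P$ be within distance $1/T$ of the Euclidean projection of $x^i+\gamma\hat G^i$ onto $P$. The Frank–Wolfe method finds such a point with $O(nT^2)$ linear optimizations over $P$ [12].

The diameter of $\mathcal D$ is at most $\sqrt{2n}$, and projection does not increase the distance to $y\in P$. Therefore

$$\|x^{i+1}-y\|^2\le\|x^i-y\|^2-2\gamma\langle\hat G^i,y-x^i\rangle+\gamma^2\Gamma^2+3n/T.$$

Summing and taking expectations,

$$\frac1T\sum_{i=1}^T\mathbb E\langle G(x^i),y-x^i\rangle\le\frac{5n+T\gamma^2\Gamma^2}{2\gamma T}=\Gamma\sqrt{5n/T}.$$

A value of $T$ polynomial in $n$, $k$ and $1/\varepsilon$ makes this at most $\varepsilon M/2$. Return $x^i$ for a uniformly random $i\in[T]$, and average (11). □

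### 4.2 A Matroid and a Fixed Number of Budgets

Let OPT denote the optimal value of the problem under consideration. When all weights are small, a fractional solution can be rounded with little loss.

**Lemma 4.** *Let $d\ge1$, $\varepsilon\in(0,1/10)$ and $\eta=\varepsilon^4/(16d^3)$. Consider (1) with all budgets equal to $1$ and the additional restriction $S\subseteq E$. Suppose every $(v,j)\in E$ has $\{v\}\in\mathcal I$ and $w^i_{v,j}\le\eta$ for all $i$. A randomized polynomial-time algorithm finds a feasible $S$ with $\mathbb Ef(S)\ge(\rho_k-4\varepsilon)\mathrm{OPT}$.*

Partial enumeration removes the assumption on the weights and gives our main result.

**Theorem 3 (Optimal Approximation).** *Fix $d$ and $\varepsilon>0$. A randomized algorithm, polynomial in $n$, $k$ and the input size, returns a feasible solution $S$ of (1) with*

$$\mathbb Ef(S)\ge(\rho_k-\varepsilon)\,\mathrm{OPT}.$$

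*For every fixed $k\ge2$, no algorithm with polynomially many value queries attains $\rho_k+\varepsilon$, even under individual size constraints alone.*

*Proof.* We may assume $d\ge1$ and $\varepsilon<1/10$. Take $\eta$ from Lemma 4 and let $N=\lceil d/(\eta\varepsilon)\rceil$. Every feasible assignment $Q$ with $|Q|\le N$ is a candidate output.

When $|Q|=N$ we also form a residual instance on $V\setminus\operatorname{supp}(Q)$. Its objective is $S\mapsto f(Q\cup S)$, its matroid is the contraction by $\operatorname{supp}(Q)$, and its budgets are $\beta_i'=\beta_i-w^i(Q)$. Let $E$ consist of the pairs $(v,j)$ such that $v$ is not a loop of the contraction and $w^i_{v,j}\le\eta\beta_i'$ for all $i$. Rescale each positive budget to $1$. A constraint with $\beta_i'=0$ has zero weights on $E$, so its budget may also be set to $1$. Apply Lemma 4, and add the union of its output with $Q$ to the candidates. Finally, return the best candidate.

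Let $O$ be optimal. If $|O|\le N$, then $O$ is a candidate. Otherwise order its pairs greedily by marginal gain, and let $Q$ consist of the first $N$. The gains in this order are non-increasing and sum to at most OPT. So each pair of $O\setminus Q$ has gain at most $\mathrm{OPT}/N$ at $Q$.

Each constraint excludes at most $1/\eta$ pairs of $O\setminus Q$ from $E$, and no pair of $O\setminus Q$ involves a loop. By diminishing gains, deleting the excluded pairs from $O$ costs at most $(d/\eta)\,\mathrm{OPT}/N\le\varepsilon\,\mathrm{OPT}$. This branch therefore has expected value at least

$$(\rho_k-4\varepsilon)(1-\varepsilon)\mathrm{OPT}\ge(\rho_k-5\varepsilon)\mathrm{OPT}.$$

Replacing $\varepsilon$ by $\varepsilon/5$ proves the guarantee.

Optimality follows from two known lower bounds, both valid for randomized algorithms.

- A ratio of $1-1/e+\varepsilon$ for a monotone submodular function $g$ under a cardinality constraint needs superpolynomially many queries [14, 19]. For $k=2$, take $f(A,B)=g(A)$.
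- For fixed $k\ge2$, a ratio of $k/(2k-1)+\varepsilon$ for unconstrained non-negative monotone $k$-submodular maximization needs exponentially many queries [8, Theorem 1.1]. For $k\ge3$, take every size bound equal to $n$. □

### 4.3 Many Budgets

Individual size constraints have $d=k$, so Theorem 3 covers them when $k$ is fixed. With large budgets no enumeration is needed, and both $k$ and $d$ may grow.

**Theorem 4.** *Consider (1) with no matroid constraint and any number of budgets, all equal to $1$. Suppose each weight is at most $1/\omega$, where $\omega\ge2$, and each pair has positive weight in at most $\ell\ge1$ constraints. A randomized algorithm, polynomial in the input size and $1/\varepsilon$, attains the ratio*

$$\rho_k-\varepsilon-O\Big(\sqrt{\ln(\ell\omega)/\omega}\Big).$$

*The implied constant is absolute.*

For individual size constraints, $\ell=1$ and $\omega=\min_jn_j$. The loss is then independent of both $n$ and $k$. The proof is in the appendix.

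## 5 Coupled Selection Problems

We restate the case $k=2$ in the language of [18].

**Corollary 2.** *Let $f(A,B)$ be a non-negative, monotone, directed bisubmodular function on pairs of disjoint sets. For every fixed $\varepsilon>0$, it can be maximized within a factor $1-1/e-\varepsilon$ in randomized polynomial time subject to:*

*(i) $|A|\le n_1$ and $|B|\le n_2$;*

*(ii) a matroid constraint on $A\cup B$, such as a bound on $|A|+|B|$;*

*(iii) a fixed number of budgets $\sum_{v\in A}c_A(v)+\sum_{v\in B}c_B(v)\le\beta$ with non-negative costs;*

*(iv) all of these together.*

*The constant is optimal already in case (i).*

*Proof.* Each case is an instance of (1) with $k=2$ and fixed $d$, so Theorem 3 applies. □

Cases (i) and (iii) cover the two examples of Section 1. The algorithm never asks for the value of a site that holds two sensors, and the analysis does not assume that such a value can be defined. If a monotone submodular extension exists *and can be evaluated*, as for the coverage objective in [18], the same ratio was already available from [7].

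## 6 Related Work

Ward and Živný [20] and Iwata, Tanigawa and Yoshida [11] removed the extension hypothesis of [18] for unconstrained maximization. The monotone ratio $k/(2k-1)$ of [11] was shown to be optimal by Chen [8]. By Theorem 3, the constraints in (1) cost nothing beyond $\varepsilon$ when $k\ge3$. When $k=2$ they lower the threshold from $2/3$ to $1-1/e$.

Ohsaka and Yoshida [15] proved $1/2$ for a total size constraint and $1/3$ for individual size constraints. Most later work constrains only the support. For monotone objectives, Sakaue [17] obtained $1/2$ under a matroid, and Zhou, Huang and Wang [22] obtained $1/2-\varepsilon$ under a fixed number of knapsacks. Chen, Gao, Jiang and Yang [9] extended the latter ratio to non-monotone objectives, again with costs independent of the labels.

The closest work in method is that of Aggarwal [1], who combines linear upper bounds on $k$-submodular functions with online linear optimization. That strategy, which we follow in Section 4.1, is the upper-linearization framework of Pedramfar and Aggarwal [16]. The bounds in [1] allow non-monotone objectives. They compare the optimum with $F$ at a modified point, whose feasibility is ensured for support constraints. Theorem 1 compares it with $F(x)$ itself and moves no probability between labels, which is what label-dependent constraints require.

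Several other ingredients have earlier sources. Turning an optimal solution step by step into the algorithm's solution is familiar from [5, 11, 20]. Averaging gradients between $0$ and $x$ comes from non-oblivious local search [10, 21], and Lemma 2 reduces to those weights as $p_j\to0$. For submodular functions, the correlation gap $e/(e-1)$ is due to [2, 6]. Our rounding uses swap rounding [7], the conditional sampling of labels in [22], the treatment of large items and overflow in [13], and sampling with alteration [4]. The main new ingredients are the comparison in Lemma 1 and the schedules of Lemmas 2 and 3.

## 7 Conclusions

Under the constraints (1), monotone bisubmodular functions can be maximized as well as monotone submodular ones, whether or not they have an extension. With more labels, the optimal ratio is the unconstrained one.

Three questions remain open: (i) the optimal ratio for individual size constraints when $k$ grows and some bounds stay small; (ii) the optimal ratio for non-monotone objectives under label-dependent constraints, where our use of $\nabla F\ge0$ fails; (iii) whether the constant in Corollary 1 is exact for $k\ge3$. We have also made no attempt to make the running times practical.

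## Appendix

*Proof of Lemma 3.* Put $a=1/k$, $c=1-a$ and $\kappa=c^2-a$. Then
$$C=1+c,\qquad cC=1+\kappa,\qquad c\ge2/3,\qquad\kappa\ge1/9.$$
For $q\in[0,1]$ define

$$\Lambda(q)=c\kappa+(c+\kappa)q,\qquad U(q)=\frac{q(c^2-aq)}{\Lambda(q)},\qquad W(q)=\frac{q(\kappa+aq)}{\Lambda(q)}.$$

Both $U$ and $W$ are positive on $(0,1]$. Expanding shows that

$$\Lambda(q)-q(c^2-aq)=(c+q)(\kappa+aq),\qquad c\Lambda(q)-q(\kappa+aq)=(\kappa+q)(c^2-aq).$$

Consequently

$$q\big(1-U(q)\big)=(c+q)W(q),\qquad q\big(c-W(q)\big)=(\kappa+q)U(q).\tag{12}$$

A function $q(\mu+\nu q)/\Lambda(q)$ has second derivative $2c\kappa\big(\nu c\kappa-\mu(c+\kappa)\big)/\Lambda(q)^3$. This is negative for $(\mu,\nu)=(c^2,-a)$ and for $(\mu,\nu)=(\kappa,a)$, so $U$ and $W$ are concave. Also $\Lambda(a)=c-a$, which gives $U(a)=a$ and $W(a)=ac$.

Let $q_j=p_j/(1-p_0)$, so that $\sum_jq_j=1$. Write $U_j=U(q_j)$ and $W_j=W(q_j)$. Jensen's inequality gives

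$$\sum_jU_j\le1,\qquad\sum_jW_j\le c.\tag{13}$$

For $o\ne j$ define

$$\theta_{oj}=\frac{q_oU_j}{q_jW_o},\qquad\alpha_{oj}=\frac{C}{1+\theta_{oj}}.$$

Then $1/\alpha_{oj}=(1+\theta_{oj})/C$ and $1/(C-\alpha_{oj})=(1+1/\theta_{oj})/C$. By (13) and then (12),

$$\sum_{j\ne o}\frac{q_j}{\alpha_{oj}}\le\frac1C\Big(1-q_o+\frac{q_o(1-U_o)}{W_o}\Big)=\frac{1+c}{C}=1,\tag{14}$$

$$\sum_{o\ne j}\frac{q_o}{C-\alpha_{oj}}\le\frac1C\Big(1-q_j+\frac{q_j(c-W_j)}{U_j}\Big)=\frac{1+\kappa}{C}=c.\tag{15}$$

Since $p_j\le q_j$, inequality (14) implies (S1).

For the bound on the exponents, note that $W(q)/q\le1/c\le3/2$ and $q/U(q)\le3/\kappa\le27$. Hence $1/(C-\alpha_{oj})\le\frac35\big(1+\frac{81}{2}\big)<25$ for $o\ne j$. On the diagonal, $C-\alpha_{jj}=c+p_j\ge2/3$.

It remains to prove (S2). With $m_j(s)=s^c$,

$$D_j(s)=(c+p_j)s^{c+p_j-1}+p_0s^c+\sum_{o\ne j}p_os^{c-\alpha_{oj}}.$$

Thus $D_j(1)=C$. By (15) and $1/C\le c$,

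$$\int_0^1D_j\,ds=1+\frac{p_0}{C}+\sum_{o\ne j}\frac{p_o}{C-\alpha_{oj}}\le1+p_0c+(1-p_0)c=C.$$

As a non-negative combination of powers, $D_j$ is a convex function of $\ln s$. So $\{s\in(0,1]:D_j(s)\le C\}$ is an interval containing $1$. Let $s_0$ be its infimum. For $\sigma\ge s_0$, condition (S2) follows from the pointwise bound. For $\sigma<s_0$ we have $D_j>C$ on $(0,\sigma]$, and hence

$$\int_\sigma^1D_j\,ds=\int_0^1D_j\,ds-\int_0^\sigma D_j\,ds\le C-C\sigma.\qquad\square$$

*Proof of Lemma 4.* Replace $f$ by $S\mapsto f(S\cap E)$. This function is still monotone $k$-submodular. Now $M\le\mathrm{OPT}$, because every single pair of $E$ is feasible.

For $x\in\mathcal D$ write $\xi_v=\sum_jx_{v,j}$. Let $P$ consist of the $x\in\mathcal D$ that vanish outside $E$, have $\xi$ in the matroid polytope, and satisfy $\langle w^i,x\rangle\le1-\varepsilon$ for all $i$. This polytope has a polynomial-time separation oracle, so it is solvable. It contains $(1-\varepsilon)\mathbf 1_O$ for an optimal $O$. Theorem 2 gives $x\in P$ with $\mathbb EF(x)\ge(\rho_k-3\varepsilon)\mathrm{OPT}$. Condition on $x$.

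We use the following result of Chekuri, Vondrák and Zenklusen [7]. Given $\xi$ in a matroid polytope, one can sample in polynomial time an independent set $I$ such that:

- $\Pr[v\in I]=\xi_v$ for all $v$;
- $\Pr[u,v\in I]\le\xi_u\xi_v$ for $u\ne v$;
- for every monotone submodular $\varphi$, $\mathbb E\varphi(I)$ is at least the multilinear extension of $\varphi$ at $\xi$.

Independently of $I$, draw for each $v$ with $\xi_v>0$ an independent label, equal to $j$ with probability $x_{v,j}/\xi_v$. Let $S$ be $I$ with these labels. For fixed labels, $f(S)$ is a monotone submodular function of $I$. Averaging the third property over the labels gives $\mathbb Ef(S)\ge F(x)$.

By the first two properties, $w^i(S)$ has mean at most $1-\varepsilon$, and the contributions of distinct elements to it have non-positive covariance. Its variance is therefore at most $\eta$. Let $\mathcal B$ be the event that some budget is exceeded. Chebyshev's inequality gives $\Pr[\mathcal B]\le d\eta/\varepsilon^2$. We output $\emptyset$ if $\mathcal B$ occurs, and $S$ otherwise.

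To bound the loss, split $S$ into consecutive pieces, starting a new piece whenever the next pair would break a budget. Every piece is feasible. Every piece but the last has weight above $1-\eta\ge1/2$ in some constraint. On subsets of $S$, the function $f$ is non-negative and submodular, hence subadditive. So

$$f(S)\le\Big(1+2\sum_iw^i(S)\Big)\mathrm{OPT}.$$

The factor in parentheses has $L^2$ norm at most $1+2d\sqrt{1+\eta}\le4d$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[f(S)\mathbf 1_{\mathcal B}\big]\le\frac{4d\sqrt{d\eta}}{\varepsilon}\,\mathrm{OPT}=\varepsilon\,\mathrm{OPT}.$$

Subtracting this loss and averaging over $x$ proves the lemma. □

*Proof of Theorem 4.* All single pairs are feasible, so $M\le\mathrm{OPT}$. Theorem 2 gives $x\in\mathcal D$ with $\langle w^i,x\rangle\le1$ for all $i$ and $\mathbb EF(x)\ge(\rho_k-\varepsilon)\mathrm{OPT}$. Condition on $x$. Let $\lambda=\sqrt{2\ln(\ell\omega)/\omega}$. We may assume $\lambda\le1$, since the claim is otherwise trivial.

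Put $y=e^{-2\lambda}x$ and sample $S=S_y$. Order $V$, and let $S^{<v}$ be the part of $S$ on the elements before $v$. Discard $(v,j)\in S$ if $w^i(S^{<v})>1-1/\omega$ for some $i$ with $w^i_{v,j}>0$. The remaining assignment $T$ is feasible: in each constraint, the last retained pair of positive weight is preceded by total weight at most $1-1/\omega$. Telescoping $f(S)$ and $f(T)$, and using diminishing gains,

$$f(S)-f(T)\le\sum_{(v,j)\in S\setminus T}\Delta_{v,j}(S^{<v}).\tag{16}$$

Fix $(v,j)$ and $i$. Tilt the law of $S^{<v}$ by the factor $\exp(\lambda\omega\,w^i(S^{<v}))$. The result is again a product distribution. Its normalizing constant is $Z=\prod_{u<v}Z_u$, where

$$Z_u=1+\sum_oy_{u,o}\big(e^{\lambda\omega w^i_{u,o}}-1\big)\le e^\lambda.$$

Under the tilted law, each pair $(u,o)$ with $u<v$ therefore has probability at least $y'_{u,o}:=e^{-\lambda}y_{u,o}$. By (2), the tilted expectation of $\Delta_{v,j}(S^{<v})$ is at most
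$$g_{v,j}:=\mathbb E\,\Delta_{v,j}(S_{y'}^{<v}).$$
The inequality $e^t-1\le te^t$ gives $\ln Z\le\lambda\omega e^\lambda\langle w^i,y\rangle\le\lambda\omega e^{-\lambda}$. Since $1-e^{-\lambda}\ge\lambda/2$,

$$\mathbb E\Big[\Delta_{v,j}(S^{<v})\,\mathbf 1\big[w^i(S^{<v})>1-1/\omega\big]\Big]\le e^{-\lambda(\omega-1)}Z\,g_{v,j}\le e^{\lambda-\lambda^2\omega/2}g_{v,j}=\frac{e^\lambda}{\ell\omega}\,g_{v,j}.$$

The event $(v,j)\in S$ has probability $e^\lambda y'_{v,j}$ and is independent of $S^{<v}$. At most $\ell$ constraints can cause the pair to be discarded. Telescoping also gives $\sum_{v,j}y'_{v,j}g_{v,j}=F(y')-F(0)\le F(x)$. So the right side of (16) has expectation at most $e^{2\lambda}F(x)/\omega\le8F(x)/\omega$.

Finally $F(y)\ge e^{-2\lambda}F(x)$, and therefore

$$\mathbb Ef(T)\ge(1-2\lambda-8/\omega)F(x).$$

Averaging over $x$ completes the proof. □
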